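# Beating the Monte Carlo rate on irregular grids via message passing: a surface-order law for the depth of GraphDeepONet

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks built on graph neural networks accept functions sampled on irregular grids. When about $N$ sensors are placed at random, plain averaging recovers the coefficients of a solution with the Monte Carlo error $N^{-1/2}$, although smooth inputs permit faster rates. We ask how many message-passing rounds on the $k$-nearest-neighbor graph GraphDeepONet needs in order to do better. For every mass-conserving equation in dimension $d$, we prove that a network with $M$ rounds and $p$ basis functions has error at least $N^{-1/2}p^{-C}\exp(-C(M+1)^{d-1})$, whatever its widths and weights. For smoothing linear equations, $d\ge2$ and a large fixed $k$, we construct networks that gain a matching factor $\exp(-cM^{d-1})$. With $p=N^{o(1)}$, the depth needed to improve the Monte Carlo exponent is therefore of order $(\log N)^{1/(d-1)}$. In one dimension no depth suffices.

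## 1 Introduction

Measurements of systems governed by partial differential equations (PDEs) seldom lie on a uniform grid. A surrogate model for such a system must learn the dynamics, and it must also compensate for the uneven placement of its sensors.

The deep operator network, or DeepONet (Lu et al., 2021), expands the solution in a learned basis with coefficients computed from fixed sensors. Later models accept varying sensors by pooling over them (Prasthofer et al., 2022) or by message passing (Brandstetter et al., 2022). GraphDeepONet (Cho et al., 2024) does both. It runs message passing on the $k$-nearest-neighbor ($k$-NN) graph and then obtains each coefficient by one softmax average over the nodes.

Cho et al. analyze their model for uniformly random sensors. Their error bound contains a sensor term, taken from Lanthaler et al. (2022), that decays much faster than $N^{-1/2}$ for smooth inputs. Their argument uses a fully connected graph, whereas their implementation uses three rounds on a sparse one. A sparse processor can still detect crowded and empty regions and adjust the attention weights. It is therefore natural to ask how much of the sampling error $M$ rounds can remove.

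A receptive field holds about $M^d$ sensors and is empty with probability $\exp(-\Theta(M^d))$, which might suggest a gain of that order. We show that the gain is governed by its surface area instead. The contributions are the following.

- We construct processors that reduce the Monte Carlo error by a factor $\exp(-cM^{d-1})$, until the optimal rate for smooth inputs is reached up to logarithms.
- We prove that the exponent $d-1$ cannot be improved. The lower bound holds for every $k$ and for nonlinear equations. It assumes nothing about width, weights, precision or continuity.
- We deduce the critical depth for beating the Monte Carlo exponent. It is of order $\log N$ in two dimensions and $\sqrt{\log N}$ in three, and it is infinite in one.

## 2 Related work

For randomized integration of $C^s$ functions the optimal rate is $N^{-1/2-s/d}$ (Bakhvalov, 1959). For $s\le1$, Leluc et al. (2023) attain it from independent points with weights built from Voronoi cells. Their rule is not restricted to communication along a given graph. Convergence results for graph neural networks on random graphs give upper bounds by concentration of measure (Keriven et al., 2020; Maskey et al., 2022). Loukas (2020) proves depth lower bounds on worst-case graphs, and Baranwal (2026) studies the value of depth for node classification. Kumar et al. (2026) compare local and global processing in PDE surrogates empirically.

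The closest lower bounds come from stochastic geometry. Last et al. (2016) and Schulte and Trapp (2022) bound the variance of a given Poisson functional from below, under nondegeneracy conditions checked case by case. Klatt et al. (2025) show that sufficiently mixing, mass-preserving transports leave the asymptotic variance unchanged. An example is finitely many steps of Lloyd's algorithm; see also Lotz and Klatt (2026). Attention reweights the points and does reduce the variance. We therefore need a bound that is uniform over all networks and sharp in the depth, and we know of no earlier bound of this kind.

The rational form of softmax attention has been used for lower bounds on Boolean functions (Hsu, 2026; Rajaraman et al., 2026), and we use it too. Surface-order large deviations are classical in percolation (Deuschel and Pisztora, 1996). Other borrowed tools are credited where they appear.

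## 3 Depth of GraphDeepONet on random sensors

### 3.1 Problem statement

Let $\mathcal G$ map the initial condition of a PDE on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ to the solution at time $\Delta t$. Fix an integer $s\ge1$, and let $\mathcal U$ be the unit ball of $C^s(\mathbb T^d)$. We call a measurable map $\mathcal G:\mathcal U\to L^2$ *mass conserving* if $\int\mathcal G(u)=\int u$. Examples are the transport, convection–diffusion, Burgers and Korteweg–de Vries equations without forcing.

The sensor set $X$ is a Poisson process of intensity $N\ge2$, independent of the input. It thus consists of $\mathrm{Poisson}(N)$ many independent uniform points. For a probability measure $\mu$ on $\mathcal U$, put
$$
\mathrm{Err}_\mu^2=\int\mathbb E\,\|\mathcal G(u)-\mathcal G_{\rm GDON}(X,u)\|_{L^2}^2\,d\mu(u).
$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,k,s$.

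### 3.2 The model

We follow Cho et al. (2024). The *list* $\mathcal N(x)$ consists of the $k$ other sensors nearest to $x$, or of all the others if there are fewer. Ties are broken lexicographically.

**Encoder.** Each sensor starts from $h_x^0=\epsilon(u(x),x)$.

**Processor.** For $n=0,\dots,M-1$,
$$
h_x^{n+1}=\psi_n\Big(h_x^n,\sum_{y\in\mathcal N(x)}\phi_n(h_x^n,h_y^n,x-y)\Big).
$$
The resulting latent vector is $f_x=h_x^0+h_x^M$.

**Decoder.** With gates $g_j$, features $\omega_j$ and trunk functions $\tau_j$,
$$
\nu_j=\frac{\sum_{x\in X}e^{g_j(x,f_x)}\omega_j(f_x)}{\sum_{x\in X}e^{g_j(x,f_x)}},\qquad
\mathcal G_{\rm GDON}(X,u)=\sum_{j=1}^p\nu_j\tau_j .
$$
The output is zero if $X$ is empty. All component maps are multilayer perceptrons (MLPs) with a continuous nonpolynomial activation. Their sizes and the latent dimension are unrestricted, and the network may depend on $N$.

### 3.3 Theoretical analysis

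**Theorem 3.1 (Gain from message passing).** *Let $d\ge2$ and $k\ge k_0(d)$, where $k_0(d)$ is a sufficiently large constant. Let $\mathcal G$ be a bounded linear operator on $L^2$, and let $(e_j)$ be an orthonormal basis with $C_{\mathcal G}^2:=\sum_j\|\mathcal G^*e_j\|_{C^s}^2<\infty$. For every $\mu$, the infimum over networks with $M$ rounds and $p$ basis functions satisfies*
$$
\inf\mathrm{Err}_\mu\le\frac{C\,C_{\mathcal G}}{\sqrt N}\Big(e^{-cM^{d-1}}+\frac{(\log N)^{s+d/2}}{N^{s/d}}\Big)+\Big(\sum_{j>p}\|\mathcal G^*e_j\|_{L^2}^2\Big)^{1/2}.
$$

**Theorem 3.2 (Failure of shallow processors).** *Let $d,k\ge1$. There is a probability measure $\mu_*$ on $\mathcal U$, depending only on $d$ and $s$, such that for every mass-conserving $\mathcal G$ and every network with $M$ rounds and $p$ basis functions,*
$$
\mathrm{Err}_{\mu_*}\ge N^{-1/2}\,p^{-C}\exp\big(-C(M+1)^{d-1}\big).
$$
*This remains true if the MLPs are replaced by arbitrary Borel maps with $\tau_j\in L^2$, and if messages travel both ways along each edge.*

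The same lower bound applies after $T$ latent time steps, with $TM$ in place of $M$.

**Corollary 3.3 (Critical depth).** *In (a) and (b), let $d\ge2$ and $k\ge k_0(d)$.*

*(a) For $\mathcal G(u)=\int u$, $p=1$ and $1\le M\le(\log N)^{1/(d-1)}$,*
$$
e^{-CM^{d-1}}\le\sqrt N\,\inf\mathrm{Err}_{\mu_*}\le Ce^{-cM^{d-1}}.
$$

*(b) Consider $\partial_tu+v\cdot\nabla u=\kappa\Delta u$ with constant $v$ and $\kappa>0$, and let $(\log N)^d\le p\le N^{o(1)}$. Then $\inf\mathrm{Err}_{\mu_*}=O(N^{-1/2-\delta})$ for some $\delta>0$ if and only if $M=\Omega\big((\log N)^{1/(d-1)}\big)$. A depth of this order attains $N^{-1/2-s/d}$ up to logarithms.*

*(c) If $d=1$, $p=N^{o(1)}$ and $\mathcal G$ conserves mass, then $\mathrm{Err}_{\mu_*}\ge N^{-1/2-o(1)}$ at every depth.*

*Proof.* The lower bounds follow from Theorem 3.2. For the upper bounds, use Theorem 3.1 with the real Fourier basis ordered by frequency. In (a) the tail vanishes. In (b), $C_{\mathcal G}$ is finite and the tail is $O(\exp(-c'p^{2/d}))$, with $c'>0$ depending on $d$ and $\kappa\Delta t$. ∎

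The exponent $d-1$ has a geometric explanation. A thin shell of tight clusters, each with $k+1$ sensors, cuts the $k$-NN graph. Nodes outside cannot distinguish the shell from a solid block of such clusters. A shell as wide as the receptive field occurs with probability $\exp(-O(M^{d-1}))$, so a very accurate network must be almost insensitive to its insertion. However, the effects of inserting shells add up exactly to the whole pooled vector (Lemma C.5), and the network cannot be insensitive to that. The proofs are in Appendices B and C.

### 3.4 Distinctions between depth and other resources

A polynomial loss in $p$ is unavoidable in Theorem 3.2. Take $M=0$, and let $p\le\sqrt N$ heads average $u$ over $p$ congruent cubes. This is classical post-stratification, and it estimates $\int u$ with error $O(N^{-1/2}p^{-1/d})$. Thus a better exponent requires either polynomially many heads or depth of order $(\log N)^{1/(d-1)}$, and for the mean either resource suffices.

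The choice of graph also matters. Our proof does not apply to the Delaunay graph, which cannot be cut and on which one round determines the Voronoi volumes. Nor does it apply to models that send pooled information back to the nodes, such as that of Kumar et al. (2026).

## 4 Conclusion and discussion

We have determined, up to constants in the exponent, how much sampling error the processor of GraphDeepONet can remove. With fixed depth and a fixed number of basis functions, the error for a mass-conserving equation stays above a constant multiple of $N^{-1/2}$, even if the network is retrained at every resolution.

Some limitations remain. We use a Poisson number of sensors and do not treat a deterministic number. Theorem 3.1 is an existence result for linear operators, with no control of width or training, and we have not shown that the value $k=8$ used by Cho et al. is large enough. It would be interesting to know whether the two constants in Corollary 3.3(a) can be replaced asymptotically by a single surface tension.

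## A Notations

| Notation | Meaning |
|---|---|
| $N$, $k$ | expected number of sensors; number of neighbors |
| $M$, $p$ | number of rounds; number of heads and basis functions |
| cell | half-open cube of side $\ell\asymp N^{-1/d}$ |
| $*$-adjacent cells | cells whose closures meet |
| $S$, $\Psi$ | pooled vector; total mass of the prediction as a function of $S$ |
| $\zeta(z)$ | $\min(z^2,1)$ |

## B Details on the gain from message passing

Let $\ell=\ell_1N^{-1/d}$ and $r=2\sqrt d\,\ell$. Let $L\ge2$ be an integer with $L\ell+2r<1/2$. For $z\in\mathbb T^d$, divide $\Lambda_z=z+[0,L\ell)^d$ into $L^d$ cells.

A sensor $x$ is the *anchor* of its cell if it is lexicographically first in that cell, in coordinates relative to $z$, and the closed ball $B(x,r)$ holds at most $k$ sensors. Given $z$, this can be decided from $x$ and $\mathcal N(x)$. Anchors of cells sharing a face belong to each other's lists. A cell is *open* if it has an anchor, and *closed* otherwise.

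A nonempty cell whose $r$-neighborhood holds at most $k$ sensors is open. These sufficient conditions have a bounded range of dependence. Hence, for any $\pi_1>0$, we can choose $\ell_1$ and then $k_0$ so that for $k\ge k_0$,
$$
\mathbb P(n\text{ given cells are all closed})\le\pi_1^n.\tag{1}
$$
Distances between open cells are measured along face-connected open paths in $\Lambda_z$. Put $R=6dL$. An open cell is *central* if more than half of all cells lie within distance $R$ of it.

**Lemma B.1.** *If $\pi_1$ is small enough in terms of $d$, then $\Lambda_z$ has a central cell with probability at least $1-e^{-L^{d-1}}$.*

*Proof.* We count disjoint crossings, as in Grimmett and Kesten (1984). Let $\delta=1/(13d)$. For each $i\le d$, partition the cells into $L^{d-2}$ parallel coordinate planes containing direction $i$. Call a plane *defective* if it contains a self-avoiding $*$-path of $L$ cells, more than $\delta L$ of which are closed.

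A plane offers at most $L^28^L2^L\le64^L$ choices of a path and a subset of it. By (1), the probability that some family has at least $\delta L^{d-2}$ defective planes is at most
$$
d\,2^{L^{d-2}}(64\pi_1^\delta)^{\delta L^{d-1}}\le e^{-L^{d-1}}.
$$
Suppose this does not happen.

A set of cells meeting every left–right crossing of a plane contains a top–bottom $*$-path. By Menger's theorem, a nondefective plane therefore has at least $(1-\delta)L$ disjoint open crossings in each direction. Each has at least $L$ cells, so at most $\delta L$ of them have more than $2L$ cells. The short horizontal crossings cover at least $(1-2\delta)L^2$ cells, which we call the *core* of the plane. They all meet one short vertical crossing, so the core has diameter at most $6L$. In each family the cores cover at least a fraction $1-3\delta$ of the cells.

Choose two cells independently and uniformly, and pass from the first to the second by changing one coordinate at a time. Every intermediate cell is uniform. With probability at least $1-6d\delta>1/2$, for every $i$ both ends of step $i$ lie in the core of their common plane in family $i$. The two cells are then within distance $6dL$. By averaging, some cell is central. ∎

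The next lemma is the usual norming-set argument (Wendland, 2005).

**Lemma B.2.** *Let $L\ge L_0(d,s)$, and let a finite set $F\subset\Lambda_z$ meet more than half of the cells. There are weights with $\sum_{y\in F}|\alpha_y|\le C$ and $\sum_y\alpha_yP(y)=P(z)$ for all polynomials $P$ of degree less than $s$.*

*Proof.* Rescale $\Lambda_z$ to the unit cube. By compactness there is $c>0$ such that every such $P$ with $\sup|P|=1$ has $|\nabla P|\le1/c$, and has $|P|\ge c$ outside a set of volume less than $1/2$. For large $L$ this gives $\max_F|P|\ge c/2$. Apply the Hahn–Banach theorem to the functional $P|_F\mapsto P(z)$. ∎

Let $\chi(z)$ indicate that $\Lambda_z$ has a central cell. In that case, the *leader* of $\Lambda_z$ is the anchor of the lexicographically first central cell. Let $F$ consist of the anchors within distance $R$ of it. Among the weights in Lemma B.2 take those of least Euclidean norm, a measurable and translation-equivariant choice. For $f\in C^s$, define
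$$
\hat f(z)=\sum_{y\in F}\alpha_yf(y),\qquad I(f)=\int\chi(z)\hat f(z)\,dz,\qquad\nu(f)=\frac{I(f)}{I(1)},
$$
with $\nu(f)=0$ if $I(1)=0$.

**Lemma B.3.** $\ \mathbb E\big|\nu(f)-\int f\big|^2\le CN^{-1}L^d\big(e^{-L^{d-1}}+(L\ell)^{2s}\big)\|f\|_{C^s}^2$.

*Proof.* Assume $\|f\|_{C^s}=1$ and put $g=f-\int f$. By translation invariance, $\mathbb E[\chi\hat g]$ is the convolution of $g$ with a finite signed measure. Hence $\mathbb EI(g)=0$.

We also have $I(g)=\int(\chi\hat g-g)$. By Taylor's theorem and Lemmas B.1 and B.2, the integrand has second moment at most $C(e^{-L^{d-1}}+(L\ell)^{2s})$. Its values at points more than $CL\ell$ apart are independent. So $\mathbb EI(g)^2$ obeys the stated bound.

Likewise $\operatorname{Var}I(1)\le CN^{-1}L^de^{-L^{d-1}}$, while $\mathbb EI(1)\ge1/2$. If $I(1)\ge1/4$, then $|\nu(f)-\int f|\le4|I(g)|$. In all cases $|\nu(f)|\le C$. Chebyshev's inequality for $I(1)$ completes the proof. ∎

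### B.1 Proof of Theorem 3.1

Take $L=\min\{\lfloor(M-1)/(18d)\rfloor,\lceil2s\log N\rceil\}$. If $L<\max(2,L_0)$ or $L\ell+2r\ge1/2$, then $M$ or $N$ is bounded, and uniform attention already gives the claim. Assume otherwise.

Two central cells are within distance $2R$, since their $R$-balls intersect. An anchor can therefore decide whether it is the leader once it knows the open cells within distance $3R$. This requires the lists of sensors at most $3R\le M-1$ hops away. Consequently
$$
b(x)=\operatorname{vol}\{z:x\text{ is the leader of }\Lambda_z\}
$$
is a Borel function of the positions and lists that reach $x$ in $M$ rounds. The average of $\hat f(z)$ over the same set of $z$, defined as zero if $b(x)=0$, is a Borel function of these data and the accompanying values of $f$.

In head $j$, use this average for $f=u\,\mathcal G^*e_j$ as the feature. Use the gate $\log(b(x)+\eta)$ and the trunk function $\tau_j=e_j$. As $\eta\downarrow0$, the coefficient $\nu_j$ converges boundedly to $\nu(u\,\mathcal G^*e_j)$. Since $\langle\mathcal Gu,e_j\rangle=\int u\,\mathcal G^*e_j$, Lemma B.3 and Parseval's identity give the asserted error.

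It remains to realize these maps by MLPs. Let $h_x^0$ be $(x,u(x))$, padded with zeros. In each round, append the sums over $\mathcal N(x)$ of all monomials of degree at most $k$ in the coordinates used so far. These sums determine a multiset of at most $k$ vectors. By induction, $f_x$ determines all the data used above.

For fixed $\eta$, the gates and features are thus bounded Borel functions of $f_x$. Apply Lusin's theorem to the finite measure $\int\mathbb E\sum_x\delta_{f_x}\,d\mu$. It gives continuous functions with the same bounds that agree with them at every sensor, with probability arbitrarily close to one. MLPs approximate these functions and the polynomial processor uniformly on compact sets (Leshno et al., 1993), and they approximate each $e_j$ in $L^2$. The coefficients stay bounded, so the outputs converge in mean square. ∎

## C Details on the failure of shallow processors

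Define the pooled vector $S(X)=S(X,u)=(A_j,B_j)_{j\le p}\in\mathbb R^{2p}$ by
$$
A_j=\Big(\int\tau_j\Big)\sum_{x\in X}e^{g_j(x,f_x)}\omega_j(f_x),\qquad B_j=\sum_{x\in X}e^{g_j(x,f_x)}.
$$
For nonempty $X$, the total mass of the prediction is $\Psi(S)=\sum_jA_j/B_j$. By mass conservation, $|\Psi(S)-\int u|$ is at most the $L^2$ error.

### C.1 Lemmas on attention pooling

The *leverage score* of a member $v$ of a finite family in $\mathbb R^q$ is the least number $\operatorname{lev}(v)\ge0$ such that $(\lambda\cdot v)^2\le\operatorname{lev}(v)\sum_{v'}(\lambda\cdot v')^2$ for all $\lambda$. The scores are the diagonal entries of an orthogonal projection of rank at most $q$, so they sum to at most $q$.

A *sign sum* is a random vector $S=S_0+\sum_{i=1}^nt_iv_i\in\mathbb R^q$ with independent uniform signs $t_i$. For a function $g$ of $S$, write
$$
\|g\|^2=\mathbb E\,g(S)^2,\qquad\partial_ig=v_i\cdot\nabla g,\qquad D_ig=\tfrac12t_i\big(g(S)-g(S-2t_iv_i)\big).
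$$

**Lemma C.1.** *For each $p\ge0$, one can remove at most $64qp^2$ indices and assign numbers $\kappa_i\le1/16$ to the others, with $\sum\kappa_i\le4qp$, so that every polynomial $P$ on $\mathbb R^q$ of degree at most $p$ satisfies*
$$
\|\partial_iP\|^2\le\kappa_i\|P\|^2,\qquad\|D_iP-\partial_iP\|\le2\kappa_i\|P\|.
$$

*Proof.* For $p=0$ take $\kappa_i=0$. Let $J$ and $\kappa_i'$ be the retained indices and the numbers for $p-1$. For $i\in J$, use Taylor's formula and apply the induction hypothesis to the derivatives of $P$:
$$
\|D_iP-\partial_iP\|\le\sum_{r\ge2}\frac{2^{r-1}}{r!}\|\partial_i^rP\|\le2\sqrt{\kappa_i'}\,\|\partial_iP\|\le\tfrac12\|\partial_iP\|.\tag{2}
$$
As a function of $t$, $P$ has degree at most $p$. Its Walsh expansion gives $\sum_i\|D_iP\|^2\le p\|P\|^2$ (O'Donnell, 2014). Hence $\sum_{i\in J}\|\partial_iP\|^2\le4p\|P\|^2$.

Put $\kappa_i=4p\operatorname{lev}(v_i)$, with leverage taken in $(v_i)_{i\in J}$. The choice $\lambda=\nabla P(S)$ proves the first inequality. Remove the at most $64qp$ indices with $\kappa_i>1/16$. Repeating (2) with $\kappa_i$ in place of $\kappa_i'$ proves the second. ∎

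**Lemma C.2.** *Let $S$ be a sign sum in $\mathbb R^{2p}$ with all $B_j>0$ for every choice of signs. For all $y\in\mathbb R$ and $\sigma>0$,*
$$
\mathbb E\sum_i\Big[\zeta\Big(\frac{\partial_i\Psi}{\sigma}\Big)+\min\Big(\frac{|D_i\Psi-\partial_i\Psi|}{\sigma},1\Big)\Big]\le Cp^4\Big(1+\frac{\|\Psi-y\|^2}{\sigma^2}\Big).
$$

*Proof.* We first freeze enough signs to make the denominators almost constant. Let $b_{ij}$ be the $B_j$-coordinate of $v_i$. Positivity for all signs implies
$$
B_j\ge\sum_i(|b_{ij}|+t_ib_{ij}).\tag{3}
$$
Put each index in a random set $I$ with probability $1/(8p)$, independently of everything else. Call $i$ *helpful for $j$* if $i\notin I$ and $t_i=\operatorname{sgn}b_{ij}$, where $\operatorname{sgn}0=1$. This has probability at least $7/16$.

For each $j$, order the indices by decreasing $|b_{ij}|$. Discard $i\in I$ if, for some $j$, the initial segment ending at $i$ contains more than $1/p$ times as many members of $I$ as helpful indices. For a given $j$ and a segment of length $r$, Hoeffding's inequality bounds the probability of this by $e^{-cr/p^2}$. So at most $Cp^3$ indices are discarded in expectation.

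Let $I'$ be the rest of $I$. It depends only on $I$ and the signs outside $I$. In each order, every initial segment has at most $1/p$ times as many members of $I'$ as helpful indices. Summation by parts and (3) give
$$
\sum_{i\in I'}|b_{ij}|\le\frac1p\sum_{i\text{ helpful for }j}|b_{ij}|\le\frac{B_j}{2p}.
$$

Condition on $I$ and on the signs outside $I'$. What remains is a sign sum indexed by $I'$, and norms now refer to it. Let $\bar B_j$ be the conditional mean of $B_j$, and put
$$
Q=\prod_jB_j/\bar B_j,\qquad\beta_i=\sum_j|b_{ij}|/\bar B_j.
$$
Then $\sum_{I'}\beta_i\le1/2$. On the convex hull of the possible values of $S$,
$$
\tfrac12\le Q\le2,\qquad|\partial_iQ|\le2\beta_i,\qquad|\partial_i^2Q|\le2\beta_i^2.
$$

Let $f=\Psi-y$. Then $P=fQ$ is a polynomial of degree at most $p$, and $\|P\|\le2\|f\|$. Write $E_i=D_i-\partial_i$ and $Q'=Q(S-2t_iv_i)$. The product rules give
$$
Q\,\partial_if=\partial_iP-f\,\partial_iQ,\qquad Q'E_if=E_iP-fE_iQ-(Q'-Q)\,\partial_if.
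$$
Here $|E_iQ|\le2\beta_i^2$ and $|Q'-Q|\le4\beta_i$. By Lemma C.1, all but $128p^3$ indices of $I'$ satisfy
$$
\|\partial_if\|^2\le C(\kappa_i+\beta_i^2)\|f\|^2,\qquad\|E_if\|\le C(\kappa_i+\beta_i^2)\|f\|,
$$
and $\sum(\kappa_i+\beta_i^2)\le9p^2$.

Each discarded or removed index contributes at most $2$. Undoing the conditioning, the expected sum over $i\in I$ is at most $Cp^3(1+\|\Psi-y\|^2/\sigma^2)$. Since $I$ is independent of $t$, this expectation is $1/(8p)$ times the one in the statement. ∎

The next lemma adapts the leave-one-out argument of Cohen et al. (2015).

**Lemma C.3.** *Partition a finite family of vectors in $\mathbb R^q$ into groups. Suppose that each group independently shows at most one of its members, and that each vector is shown with probability at least $1/2$. For any random vector $\lambda$, which may depend on what is shown, and for $K\ge1$ and $t>0$,*
$$
\mathbb P\Big(\sum_{v\text{ shown}}\zeta(\lambda\cdot v)\le K,\ \ \sum_{v}\zeta(\lambda\cdot v)>t\Big)\le4\sqrt{qK/t}.
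$$

*Proof.* We may assume that the right side is less than one, so that $\rho=2\sqrt{q/(Kt)}<1$. Keep each shown vector independently with probability $\rho$, and call the resulting family $J$.

Let $l(v)$ be the leverage score of $v$ in the family formed by $v$ and the members of $J$ from other groups. It is independent of the event $v\in J$, and on that event it equals the leverage score of $v$ in $J$. Therefore $(\rho/2)\,\mathbb E\sum_vl(v)\le q$.

The probability that the shown sum is at most $K$ while $\sum_J\zeta(\lambda\cdot v)\ge1$ is at most $\rho K$. If instead $\sum_J\zeta(\lambda\cdot v)<1$, then $\sum_J(\lambda\cdot v)^2<1$. In that case every $v$ satisfies
$$
l(v)\ge\frac{(\lambda\cdot v)^2}{1+(\lambda\cdot v)^2}\ge\tfrac12\zeta(\lambda\cdot v).
$$
By Markov's inequality, the probability in the statement is at most $\rho K+4q/(\rho t)=4\sqrt{qK/t}$. ∎

### C.2 Lemmas on the nearest-neighbor graph

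Tile the torus by cells of side $\ell\in[\ell_0,2\ell_0]N^{-1/d}$, where $\ell_0\ge1$. Group them into cubic *boxes* of $L^d$ cells, with at least 20 boxes along each axis. Distances between cells, and between boxes, are now lattice $\ell^\infty$ distances.

A cell is *full* if it holds at least $k+1$ sensors. It is *dust* if it holds exactly $k+1$ sensors, all within $\ell/8$ of its center. The list of a sensor in a dust cell stays in that cell.

We identify an edge $y\in\mathcal N(x)$ with a shortest segment from $x$ to $y$. The open ball $B(x,|x-y|)$ holds at most $k$ sensors. It contains every cell that meets the segment at distance more than $\sqrt d\,\ell$ from $y$. So, with $w=\lceil(2\sqrt d+2)^d\rceil+1$,
$$
\text{every edge meets fewer than }w\text{ full cells.}\tag{4}
$$

We next define *good* and *bad* boxes, so that a box is bad with probability at most a small constant $\pi_0(d)$, fixed in Section C.3.

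- For $d\ge2$, let $L=2w(M+1)$. A box is good if every $*$-connected set of $L$ cells contains at most $2^{-d-1}L$ non-full cells of that box. If $\pi'$ is the probability that a cell is not full, a box is bad with probability at most $L^d(2e3^d)^L(\pi')^{L/2^{d+1}}$. This is at most $\pi_0$ for a large $\ell_0=\ell_0(d,k)$.
- For $d=1$, let $\ell_0=1$. A box is good if it contains two adjacent dust cells. We take $L\ge w$ to be a large constant, independent of $M$.

In both cases goodness depends only on the sensors in the box, and it is preserved when cells are overwritten by dust. For a set $U$ of boxes, let $U^+$ consist of the boxes within distance 2 of $U$. We call $U^+\setminus U$ the *collar* of $U$.

**Lemma C.4.** *If $X$ and $X'$ agree outside $U$ and the collar of $U$ is good, then $S(X)-S(X')$ depends only on the restrictions of $X$, $X'$ and $u$ to $U^+$.*

*Proof.* The collar consists of two layers, at distances 1 and 2 from $U$. We claim that no path of at most $M+1$ edges crosses a layer, even if its edges come from different configurations with this collar.

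Let $d\ge2$. A crossing meets a $*$-connected set of $L$ cells within the layer. This set meets at most $2^d$ boxes, so at least $L/2=w(M+1)$ of its cells are full. That contradicts (4).

Let $d=1$. An edge $y\in\mathcal N(x)$ through the common endpoint of two dust cells cannot start in either of them. It therefore passes $k+1$ sensors closer to $x$ than $y$, which is impossible. This proves the claim.

If a sensor has different lists in two configurations, one of the lists contains a point of their symmetric difference. So if $f_x$ differs between the configurations, a path of at most $M$ edges joins $x$ to the symmetric difference. If messages travel both ways, $M+1$ edges suffice.

It follows that for $x$ in a box within distance 1 of $U$, the vector $f_x$ is unchanged when all sensors outside $U^+$ are deleted. For all other $x$, it is the same in $X$ and $X'$. ∎

Let $Y$ be a configuration in which every box is good, and let $Z$ be one in which every cell is dust. For a set $T$ of cells, let $Y^T$ equal $Z$ on $T$ and $Y$ elsewhere.

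A *move* $\iota$ overwrites a set $W_\iota$ of at most $CL^{d-1}$ cells by $Z$, except that one prescribed cell of $W_\iota$ may be emptied instead. The set $W_\iota$ must lie in a cube $U_\iota$ of $5^d$ boxes. Let $v_\iota$ be the change in $S$ when the move is applied to $Y$.

**Lemma C.5 (Shell identity).** *There is a family of at most $4N$ moves with signs, not depending on $Y$, $Z$ or $u$, such that*
$$
S(Y)=\sum_\iota\pm v_\iota .
$$
*The family splits into at most $CL^d$ classes, within each of which the sets $U_\iota^+$ are disjoint.*

*Proof.* Let $T_c$ be the set of cells that precede the cell $c$ lexicographically. Every dust cell of $Z$ is a separate component of its graph, so
$$
S(Y)=\sum_c\big[S(Y^{T_c})-S(Y^{T_c\cup\{c\}})\big]+\sum_cS(Z\cap c).\tag{5}
$$
Fix $c$, and let $U$ be the cube of $5^d$ boxes centered at the box of $c$. By Lemma C.4 applied to that box, we may replace $T_c$ in the bracket by $T=T_c\cap U$.

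Define the *depth* of a cell as its distance from the complement of $T$. Let $W$ consist of the cells of depth $1,\dots,2w$. On each axis-parallel line of cells, $T$ is an intersection of two arcs, and only $d(5L)^{d-1}$ such lines meet $U$. Hence $T$ has at most $4d(5L)^{d-1}$ boundary faces, and $|W|\le CL^{d-1}$.

Consider any configuration that is dust on $W$. No edge joins its inner part, of depth greater than $w$, to its outer part, of depth at most $w$. Indeed, such an edge $y\in\mathcal N(x)$ cannot start in a dust cell, so $x$ has depth $0$ or more than $2w$. The edge would then meet $w$ cells of $W$, contrary to (4).

Thus $S$ is the sum of its values on the two parts. The cell $c$ lies in the outer part, while $Y^T$ and $Y^W$ differ only in the inner part. Therefore
$$
S(Y^T)-S(Y^{T\cup\{c\}})=S(Y^W)-S(Y^{W\cup\{c\}}),
$$
which is a difference of two vectors $v_\iota$.

Now let $W'$ consist of the cells within distance $w$ of $c$. For the same reason, the cell $c$ is isolated in $Y^{W'}$. So $S(Z\cap c)=S(Y^{W'})-S(Y^{W'}\setminus c)$ is also a difference of two vectors $v_\iota$.

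Substituting in (5) gives four moves per cell. Each set $U_\iota^+$ meets those of at most $CL^d$ other moves, and greedy coloring gives the classes. ∎

### C.3 Proof of Theorem 3.2

**Step 1: the inputs.** For $j\ge1$, divide the torus into $m=2^{jd}$ congruent cubes. In the concentric cube of half the side of the $i$th one, place a rescaled copy $\xi_i$ of a fixed smooth bump, with
$$
\int\xi_i=a:=c\,m^{-1-s/d}.
$$
For small $c$, all the functions $u_\theta=\sum_i\theta_i\xi_i$ with $\theta\in\{\pm1\}^m$ lie in $\mathcal U$. Let $\mu_j$ be their uniform distribution, and set $\mu_*=\sum_j2^{-j}\mu_j$.

Put $\Gamma=p\exp((M+1)^{d-1})$. Choose $j$ minimal with $m\ge\Gamma^{C_1}$, where the constant $C_1$ is fixed last. Let $\sigma=\mathrm{Err}_{\mu_j}$. It is positive because $X$ can be empty, and we may assume that it is finite.

Suppose first that $N<m^4$. Consider instead a level with $m'\in[N,2^dN]$ bumps, each of mass $a'$. Each bump contains no sensor with probability at least $e^{-1}$, and the signs of such bumps are independent of the data. The squared error at that level is therefore at least $e^{-1}m'a'^2$. Hence $\mathrm{Err}_{\mu_*}\ge cN^{-C}\ge\Gamma^{-C'}$, which proves the theorem in this case.

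From now on $N\ge m^4$. For large $C_1$ the tiling of Section C.2 then exists. Since $\mathrm{Err}_{\mu_*}^2\ge m^{-1/d}\sigma^2$, it suffices to prove
$$
\sigma\ge c\,a/\sqrt N.\tag{6}
$$
We may assume $\sigma\le a/40$.

**Step 2: decomposition of the pooled vector.** Let $\pi\le\pi_0$ be the probability that a box is bad. Take independent Poisson configurations $Y$, $Y'$ and $Z$, conditioned respectively to be good in every box, bad in every box and dust in every cell. Independently, select each box with probability $\pi$. Let $X$ equal $Y'$ on the selected boxes and $Y$ elsewhere. Then $X$ is a Poisson process, and its bad boxes are the selected ones.

A *polymer* is a nonempty set of boxes that is connected when boxes within distance 4 count as adjacent. At most $(e9^d)^n$ polymers of size $n$ contain a given box. Two polymers are *compatible* if their distance is at least 5. Let $\mathcal A$ be the family of components of the bad set under this adjacency.

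For a polymer $\gamma$, let $r_\gamma$ be the change in $S(Y)$ when $Y$ is replaced by $Y'$ on $\gamma$. Lemmas C.4 and C.5 give
$$
S(X)=\sum_\iota\pm v_\iota+\sum_{\gamma\in\mathcal A}r_\gamma.\tag{7}
$$
There are at most $5N$ terms. Each depends on $u$ only through its restriction to $U_\iota^+$ or $\gamma^+$.

Put $z=\pi/(1-\pi)$. We fix $\pi_0$ so small that $e9^dz\le e^{-3}$ and
$$
9^dn\sum_{n'\ge n}(e9^dz)^{n'}\le\tfrac12\qquad\text{for all }n\ge1.\tag{8}
$$
Let $\Omega_0$ be the event that all members of $\mathcal A$ have size at most $\log N$. Then $\mathbb P(\Omega_0^c)\le2N^{-2}$, and $X$ is nonempty on $\Omega_0$.

Let $\lambda=\nabla\Psi(S(X,u_\theta))$, with $\lambda=0$ if $X$ is empty. Call a nonnegative random variable *moderate* if, for every $\alpha\in(0,1)$, it exceeds $(\Gamma/\alpha)^C$ with probability at most $\alpha$. Here $C$ must not depend on $C_1$. We use three facts.

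- A variable with mean at most $\Gamma^C$ is moderate.
- A sum of at most $\Gamma^C$ uniformly moderate variables is moderate.
- In Lemma C.3 with $q=2p$, applied conditionally and then averaged, the full sum is moderate whenever the shown sum is.

Note that $L^d$ and $\exp(L^{d-1})$ are at most $\Gamma^C$, also when $d=1$.

**Step 3: $\sum_\iota\zeta(\lambda\cdot v_\iota/\sigma)$ is moderate.** It suffices to treat one class of moves. Call $\iota$ *active* if the collar of $U_\iota$ is good in $X$. Let $X'$ be a fresh Poisson process, and let $\delta_\iota$ be the change in $S(X)$ when $X$ is replaced by $X'$ on $W_\iota$.

For each active move, exchange $X$ and $X'$ on $W_\iota$ according to a fair coin. This preserves the joint law of $(X,X')$ and the set of active moves. By Lemma C.4, it changes each active $\delta_\iota$ at most by a sign. Moreover, given $(X,X',\theta)$, the new pooled vector is a sign sum with steps $\delta_\iota/2$. If any move is active, the denominators are positive.

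Apply Lemma C.2 with $y=\int u_\theta$ and average. This gives
$$
\mathbb E\sum_{\iota\text{ active}}\zeta(\lambda\cdot\delta_\iota/\sigma)\le Cp^4.
$$

Say that $v_\iota$ is *shown* if $U_\iota^+$ contains no bad box. Then $\iota$ is active and $X=Y$ on $U_\iota^+$. Independently of $(X,\theta)$, with probability at least $\exp(-CL^{d-1})$, the process $X'$ has on $W_\iota$ the pattern of dust and emptiness prescribed by the move. Given this, its dust has the same law as that of $Z$. By Lemma C.4 again,
$$
\mathbb E\sum_{\iota\text{ shown}}\zeta(\lambda\cdot v_\iota/\sigma)\le Cp^4\exp(CL^{d-1})\le\Gamma^C.
$$
Given $(Y,Z,\theta)$, the vectors $v_\iota$ are fixed. They are shown independently, each with probability at least $1-9^d\pi\ge1/2$. Lemma C.3 finishes the step.

**Step 4: $\mathbf 1_{\Omega_0}\sum_{\gamma\in\mathcal A}\zeta(\lambda\cdot r_\gamma/\sigma)$ is moderate.** We use auxiliary marks in the manner of Edwards and Sokal (1988). The probability of a pairwise compatible family $\mathcal A$ is proportional to $\prod_{\gamma\in\mathcal A}z^{|\gamma|}$.

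Mark every member of $\mathcal A$, and mark every other polymer $\gamma$ independently with probability $z^{|\gamma|}$. The joint probability of $\mathcal A$ and the marked family $\mathcal M\supset\mathcal A$ is proportional to
$$
\prod_{\gamma\in\mathcal M}z^{|\gamma|}\prod_{\gamma\notin\mathcal M}(1-z^{|\gamma|}).
$$
So, given $\mathcal M$, the family $\mathcal A$ is uniform among the pairwise compatible subfamilies of $\mathcal M$.

Let $\mathcal I$ consist of the marked polymers of size at most $\log N$ that are strictly larger than every other marked polymer incompatible with them. Its members are pairwise compatible. Condition on $\mathcal M$, $\mathcal A\setminus\mathcal I$, $Y$, $Y'$ and $\theta$. The members of $\mathcal I$ that are compatible with all of $\mathcal A\setminus\mathcal I$ then belong to $\mathcal A$ independently with probability $1/2$, and the other members are absent.

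Thus $S(X)$ is conditionally a sign sum with steps $r_\gamma/2$. If there is any step, the good collar of its polymer makes the denominators positive. Lemma C.2 gives
$$
\mathbb E\sum_{\gamma\in\mathcal A\cap\mathcal I}\zeta(\lambda\cdot r_\gamma/\sigma)\le Cp^4.
$$
Given everything except the marks, each $\gamma\in\mathcal A$ of size at most $\log N$ lies in $\mathcal I$ with probability at least $1/2$, by (8). The variable in question therefore has mean at most $Cp^4$.

**Step 5: conclusion.** On $\Omega_0$, the sets $U_\iota^+$ and $\gamma^+$ in (7) have diameter at most $CLN^{-1/d}\log N$. For large $C_1$ this is less than $m^{-1/d}/2$, so none of them meets two bumps. Grouping the terms by the bump they meet gives
$$
S(X,u_\theta)=V_0+\sum_{i=1}^mV_i(\theta_i),
$$
where $V_0$ and $V_i(\pm1)$ do not depend on $\theta$. As a function of $\theta$, this is a sign sum with steps $\bar V_i=(V_i(1)-V_i(-1))/2$. We bound three sets of indices on $\Omega_0$.

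First, let $\eta=\sigma\sqrt{5N}$. Then
$$
\zeta\big(\lambda\cdot V_i(\theta_i)/\eta\big)\le\sum_{v\text{ in group }i}\zeta(\lambda\cdot v/\sigma).
$$
This is trivial if the right side is at least one, and otherwise it is the Cauchy–Schwarz inequality. By Steps 3 and 4, the sum of the left side over $i$ is moderate. Condition on everything except $\theta$, and apply Lemma C.3 to the pairs $\{V_i(1),V_i(-1)\}$, with $V_i(\theta_i)$ shown. It follows that the number of $i$ with $|\lambda\cdot\bar V_i|\ge\eta$ is moderate.

Second, $\mathbb E[\Psi^2\mathbf 1_{\Omega_0}]\le(a\sqrt m+\sigma)^2\le4a^2m$. Apply Lemma C.2 to the sign sum in $\theta$, with $y=0$ and scale $2a\sqrt m$. The expected number of $i$ with $|D_i\Psi-\lambda\cdot\bar V_i|>a/4$ is then at most $Cp^4\sqrt m$.

Third, $D_i\int u_\theta=a$, so $\mathbb E[(D_i\Psi-a)^2\mathbf 1_{\Omega_0}]\le\sigma^2$. The expected number of $i$ with $|D_i\Psi-a|>a/4$ is at most $16m\sigma^2/a^2\le m/100$.

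Now fix $C_1$ large. With positive probability, $\Omega_0$ holds and each of the three sets has fewer than $m/3$ members. An index outside all three satisfies
$$
a/2\le|\lambda\cdot\bar V_i|<\sigma\sqrt{5N}.
$$
This proves (6), and with it Theorem 3.2. ∎
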